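# How Much Can Active Learning Save under a Smooth Regression Function?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider classification in $\mathbb R^d$ with a Hölder regression function of order $\beta\le1$, the strong density assumption, and Tsybakov noise with parameter $\alpha$, where $\frac{\alpha}{1-\alpha}\le\frac d\beta$. An optimal active learner is known to reach excess risk $\varepsilon$ with about an $\varepsilon^\alpha$ fraction of the labels needed by a passive learner. We determine how far the exponent of this fraction can move when the learner also knows the marginal distribution and an arbitrary class containing the optimal classifier. We bound the active sample complexity exponent from below and above in terms of the passive exponent, and attain both bounds at every possible passive exponent. The largest difference between the two exponents is exactly $\frac{(2-\alpha)d+2\alpha\beta}{d+4\beta}$. For large $d/\beta$ this exceeds $1$, which is impossible without noise.

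**AMS subject classifications:** Primary 62L05, 68Q32, 62H30; secondary 62G08, 94B35.

**Keywords and phrases:** active learning, minimax lower bounds, Hölder class, Tsybakov noise, list decoding.

## 1. Introduction

An active learner receives a pool of unlabeled points and chooses, one at a time, which labels to see. Its advantage is measured against a passive learner, which sees the labels of random points. For smooth regression functions, Hanneke [7] showed that an active learner can match the best passive learner while labeling only an $\tilde O(\varepsilon^\alpha)$ fraction of the sample. He also observed that this is the same improvement that is achievable, at best, for VC classes [8]. These two settings lie at opposite ends of the scale of complexity, so their agreement suggests that $\varepsilon^\alpha$ might be a general law of Tsybakov noise.

This article tests that suggestion under the same assumptions. We give both learners the marginal distribution and a class $\mathcal H$ containing the optimal classifier. As $\mathcal H$ grows, the passive sample complexity moves from the parametric rate to the rate of the full Hölder class. We find the smallest and the largest active exponent compatible with each passive exponent. When $\frac{\alpha}{1-\alpha}<\frac d\beta$, the fraction $\varepsilon^\alpha$ is the best possible at the two ends of this range, and nowhere in between. Some nonparametric classes can even be actively learned with the exponent of a single threshold.

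In the classes with the largest saving, the unknown information is written twice. A dense copy lies in a very noisy region and accounts for the risk. A sparse copy lies in a less noisy region, where random samples rarely meet it. An active learner cannot afford to search for the sparse copy, and the distribution may make the labels on and around it almost pure noise. However, Tsybakov's assumption forbids doing this throughout the region. The regression function therefore distinguishes the sparse copy from a random set. A reconstruction procedure from the theory of pseudorandomness turns this weak fact into a decoder that requests few labels.

## 2. Main Results

Let $P$ be a distribution on $\mathbb R^d\times\{-1,1\}$ with marginal $\mu$, regression function $\eta(x)=\mathbb E[Y\mid X=x]$, and optimal classifier $f^\star=\operatorname{sign}\eta$. The excess risk of a classifier $f$ is $\mathcal E(f)=\int_{\{f\ne f^\star\}}|\eta|\,d\mu$. Fix $d\in\mathbb N$, $\beta\in(0,1]$ and $\alpha\in(0,1)$, and put
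$$\kappa=\frac{\alpha}{1-\alpha},\qquad D=\frac d\beta .$$
We use the three assumptions of [7], with constants $L,a\ge1$.

**Hölder smoothness assumption.** The function $\eta$ belongs to the set $\Sigma(L,\beta)$ of maps $\mathbb R^d\to[-1,1]$ with $|\eta(x)-\eta(x')|\le L\|x-x'\|^\beta$.

**Strong density assumption.** The marginal has a density that is at least $\mu_{\min}>0$ on its support $S$. For some $c_0,r_0>0$, the set $S$ fills at least a fraction $c_0$ of every ball with center in $S$ and radius at most $r_0$.

**Tsybakov's noise assumption.** For all $t>0$, $\mu(|\eta|\le t)\le a^{1/(1-\alpha)}t^\kappa$.

A *model* is a pair $(\mu,\mathcal H)$, where $\mu$ satisfies the strong density assumption and $\mathcal H$ is any set of classifiers. Let $\mathcal P(L,a)$ be the set of distributions with marginal $\mu$ that satisfy the other two assumptions and whose $f^\star$ agrees $\mu$-almost everywhere with a member of $\mathcal H$.

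An active algorithm sees a finite i.i.d. pool, of a size it chooses, and sequentially requests at most $n$ labels. Each pool point has one label. A passive algorithm sees $n$ i.i.d. labeled points. Both may be randomized and may depend on the model and all parameters. Let $N_{\rm act}(\varepsilon;L,a)$ and $N_{\rm pas}(\varepsilon;L,a)$ be the smallest $n\geq 1$ for which an algorithm of the given type has $\mathbb E\,\mathcal E(\hat f)\le\varepsilon$ throughout $\mathcal P(L,a)$. The *active exponent* of the model is
$$\nu_{\rm act}=\sup_{L,a}\ \limsup_{\varepsilon\to0}\frac{\log N_{\rm act}(\varepsilon;L,a)}{\log(1/\varepsilon)},$$
and the *passive exponent* $\nu_{\rm pas}$ is defined likewise. These are the smallest exponents valid for all values of the constants $L,a$.

Call a model *nontrivial* if some $\mathcal P(L,a)$ has infinitely many optimal classifiers, counted up to null sets. Otherwise empirical risk minimization shows that both exponents are zero. Finally, define $\nu_{\max}=(D+2)(1-\alpha)$ and
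$$\phi_-(\nu)=\max\Big\{2-2\alpha,\ \frac{D+4}{D+2}\,\nu-(2-\alpha)\Big\},\qquad \phi_+(\nu)=\frac{D+2-\kappa}{D+2}\,\nu .$$

**Theorem 1.** *Suppose $\kappa\le D$.*

*(i) Every nontrivial model satisfies $2-\alpha\le\nu_{\rm pas}\le\nu_{\max}$ and*
$$\phi_-(\nu_{\rm pas})\le\nu_{\rm act}\le\phi_+(\nu_{\rm pas}).$$

*(ii) There is a marginal $\mu_0$ such that, for every $\nu\in[2-\alpha,\nu_{\max}]$, there are models $(\mu_0,\mathcal H_-)$ and $(\mu_0,\mathcal H_+)$ with passive exponent $\nu$ and active exponents $\phi_-(\nu)$ and $\phi_+(\nu)$, respectively. Both active exponents are achieved with pools of size $\varepsilon^{-\nu-o(1)}$. If $\kappa<1/\beta$, one can take $\mu_0$ uniform on $[0,1]^d$.*

An $\varepsilon^\alpha$ law would say that $\nu_{\rm act}=\nu_{\rm pas}-\alpha$. At $\nu=\nu_{\max}$, both bounds equal $\nu_{\max}-\alpha$, which is the exponent in [7]. At $\nu=2-\alpha$, the lower bound is $2-2\alpha$, which is the best-case exponent for VC classes [8]. Strictly between these values,
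$$\phi_-(\nu)<\nu-\alpha<\phi_+(\nu).$$
For example, take the uniform marginal on $[0,1]^8$, with $\beta=1$ and $\alpha=1/3$.

| Passive exponent $\nu$ | Smallest active exponent | $\nu-\alpha$ | Largest active exponent |
|---|---|---|---|
| $5/3$ | $4/3$ | $4/3$ | $19/12$ |
| $5/2$ | $4/3$ | $13/6$ | $19/8$ |
| $20/3$ | $19/3$ | $19/3$ | $19/3$ |

The largest saving occurs where the two terms of $\phi_-$ meet, at $\nu=(4-3\alpha)\frac{D+2}{D+4}$. Hence
$$\max_{\text{models}}\,(\nu_{\rm pas}-\nu_{\rm act})=\alpha+\frac{2(1-\alpha)(D-\kappa)}{D+4}=\frac{(2-\alpha)d+2\alpha\beta}{d+4\beta},$$
which tends to $2-\alpha$ as $d/\beta\to\infty$.

The theorem concerns exponents and a known marginal. The extremal classes are built for the purpose, and we make no claim about computational efficiency.

## 3. Relation to Prior Work

Without a class $\mathcal H$, the passive rate is due to Audibert and Tsybakov [1]. The active lower bound is due to Minsker [12], and upper bounds were proved by Minsker, by Locatelli, Carpentier and Kpotufe [11], and by Hanneke [7]. Ndjia Njike and Siebert [13] study smoothness relative to the marginal. Kpotufe, Yuan and Zhao [9] show that the gain can vanish under a margin condition that allows ties. Castro and Nowak [5] obtain the factor $\varepsilon^\alpha$ for smooth decision boundaries, under a pointwise noise condition. Each of these works treats a particular family of distributions.

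Hanneke and Yang [8] treat all VC classes with an unrestricted marginal, and leave the case of a fixed marginal open. Theorem 1 does not give a formula for each fixed model, but it gives the extreme values under smoothness. To our knowledge, neither $\phi_-$ nor $\phi_+$ has been identified before.

The closest precedent for the lower bound is noise-free. For a fixed marginal, learning from $n$ binary queries forces the metric entropy to be $O(n)$ [10], and a passive learner can then select from a cover with $O(n/\varepsilon)$ labels [3]. So without noise the exponents differ by at most $1$. Under Tsybakov noise, the same reasoning gives only $\nu_{\rm act}\ge\nu_{\rm pas}-(2-\alpha)$. We obtain the sharp slope by first localizing the regression function and then bounding the information per request, as in [5, 14]. The upper bound converts a passive algorithm into an active one, in the spirit of [6], using the multiscale localization of [7, 11, 12].

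The encoding in Section 4.2 and the reconstruction along two interleaved curves in Section 4.3 are due to Shaltiel and Umans [15]. They build on Trevisan [17] and on Ta-Shma, Zuckerman and Safra [16]. Lemma 5 is Yao's hybrid argument [20]. What is new here is their statistical use: the noise assumption supplies the distinguisher, and very noisy labels supply the advice. We prove the version we need in full. Codes and extractors have also been used for computational separations between noise models [4].

## 4. Active Learning by Decoding

Below, $c$, $C$, and the asymptotic notation may depend on $d,\beta,\alpha,\nu,L,a$ and the density constants. They never depend on $P$, on $\varepsilon$, or on a block index.

### 4.1. The Marginal

The support of $\mu_0$ is divided into *blocks* $i=1,2,\dots$. Write $t=2^{-i}$ and $b=t^{1/\beta}$. Block $i$ consists of $K_i\asymp t^{\kappa-D}$ *tiles* of equal mass $\asymp t^D$ and diameter $\lesssim b$. Each tile $T$ is a union of two boxes $T^+,T^-$ of equal mass. We also define a function $w$ with $0\le w\le t$ on block $i$. Either of the following constructions may be used.

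*General case, $\kappa\le D$.* Form a cube from $\lceil t^{(\kappa-D)/d}\rceil^d$ translates of the cell $[0,5b]^d$. Each cell contains one tile, with $T^+=[b,2b]\times[b,4b]^{d-1}$ and $T^-=[3b,4b]\times[b,4b]^{d-1}$. These cubes have sides $\asymp2^{-i\kappa/d}$. Place them end to end along the first axis. Let $\mu_0$ be uniform on the union of the tiles, and let $w=t$ on block $i$.

*Uniform case, $\kappa<1/\beta$.* Let $\mu_0$ be uniform on $[0,1]^d$, and let block $i$ be the slab $2^{-i\kappa}<x_1\le2^{-(i-1)\kappa}$. Cut it into congruent boxes with all sides $\asymp b$, and bisect each into $T^+$ and $T^-$. On $T^\pm$, let $w(x)=\min\{t,\operatorname{dist}(x,\partial T^\pm)^\beta\}$.

For an assignment $\sigma$ of signs to all tiles, let $f_\sigma$ equal $\sigma(T)$ on $T^+$ and $-\sigma(T)$ on $T^-$. Our classes consist of such classifiers. To *request a label from* a tile, or from a group of tiles, means to request the label of an unused pool point in the corresponding boxes $T^+$. We write $\bar\eta(\cdot)$ for the mean of such a label.

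### 4.2. The Class $\mathcal H_-$

Fix $\nu\in[2-\alpha,\nu_{\max})$ and let $\theta=\nu/\nu_{\max}<1$. A *level* is a sufficiently large multiple $i$ of $2\lceil1/\theta\rceil$. It uses block $i$ as its *message block* and block $i'=2\lfloor\theta i/2\rfloor+1$ as its *key block*. Different levels use different blocks. Put
$$\gamma=2^{-i},\qquad g=2^{-i'}\asymp\gamma^\theta,\qquad B=\gamma^{\kappa+2-\theta(D+2)}\asymp\gamma^{\kappa+2}g^{-D-2}.$$
Here $B\ge1$, because $\nu\ge2-\alpha$. Let $\ell=\lceil\sqrt i\,\rceil$ and $h=\lceil B^{1/\ell}\rceil$, and let $q$ be the power of $2$ in $[hi^6,2hi^6)$. Let $\mathbb F$ be the field with $q$ elements, and let $\mathcal Z=\mathbb F^\ell\times\mathbb F$. Then
$$q=2^{O(\sqrt i)}=\gamma^{-o(1)},\qquad B\le|\mathcal Z|\le B\,2^{O(\sqrt i\log i)}=B\gamma^{-o(1)}.\tag{1}$$
Moreover,
$$K_i/B\asymp\gamma^{-(D+2)(1-\theta)},\qquad K_{i'}/B\asymp\gamma^{-(\kappa+2)(1-\theta)}.$$
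So for large $i$ we have $|\mathcal Z|\le K_i$, and $k=\lfloor\log_2(K_{i'}/|\mathcal Z|)\rfloor$ is positive and of order $i$. This is all that "sufficiently large" requires, so the levels do not depend on $L$ or $a$.

Let $\psi:\mathbb F\to\{-1,1\}$ be a nontrivial additive character. Let $A$ be an invertible linear map of $\mathbb F^\ell$ that permutes the nonzero vectors in a single cycle. Multiplication by a primitive element of the field of order $q^\ell$ is such a map.

Let $\mathcal F$ be the set of polynomials on $\mathbb F^\ell$ of degree less than $h$ in each variable, so that $|\mathcal F|\ge q^B$. For $F\in\mathcal F$, put $\chi(v,z)=\psi(zF(v))$ and assign signs as follows.

- **Message block.** Form groups of $\lfloor K_i/|\mathcal Z|\rfloor$ tiles, indexed by $\mathcal Z$. Every tile of group $(v,z)$ has sign $\chi(v,z)$.
- **Key block.** Index $|\mathcal Z|2^k$ tiles by the triples $(v,z,y)\in\mathcal Z\times\{-1,1\}^k$. Tile $(v,z,y)$ has sign $+1$ exactly when $y_j=\chi(A^jv,z)$ for all $j=1,\dots,k$.

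In each block, at least half of the tiles are used. All tiles not mentioned have sign $-1$. The class $\mathcal H_-$ consists of the classifiers $f_\sigma$ obtained by choosing one polynomial at each level.

### 4.3. The Decoder

Fix a level, with unknown polynomial $F$. Let $C_1$ and $c_1$ be the constants of Lemmas 4 and 5 below, and set
$$r=i^2,\quad \Delta=2r\ell h,\quad \tau=\frac{c_1}{4k},\quad n_1=\lceil iq^{6/\kappa}\gamma^{-2}\rceil,\quad n_2=\lceil i^4g^{-2}\rceil .$$
There are two subroutines. The first is expensive and is called rarely. Their answers are stored, so that each runs at most once for a given $v$ or $(v,z)$.

**Subroutine Read$(v)$.** For each $z\in\mathbb F$, guess $\chi(v,z)$ by a majority vote of $n_1$ labels from group $(v,z)$. Return the value of $F(v)$ that these guesses determine.

**Subroutine Predict$(v,z)$.** The input includes values for $F(A^{-1}v),\dots,F(A^{1-k}v)$. Repeat the following $n_2$ times, and return the average $\hat G(v,z)$ of the recorded numbers.

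1. Draw $s$ uniformly from $\{1,\dots,k\}$.
2. Set $y_j=\chi(A^{j-s}v,z)$ for $j<s$, using the input. Draw $y_s,\dots,y_k$ as independent uniform signs.
3. Request a label $Y$ from tile $(A^{-s}v,z,y)$, and record $y_sY/(C_1g)$.

A *curve* is a map $\mathbb F\to\mathbb F^\ell$ whose coordinates are polynomials of degree less than $2r$.

**Algorithm Decode.**

1. Draw distinct $\lambda_1,\dots,\lambda_{2r}\in\mathbb F$ uniformly, and independently a uniform curve $\Gamma_0$.
2. Let $\Gamma_1$ be the curve that equals $\Gamma_0$ at $\lambda_1,\dots,\lambda_r$ and equals $A\Gamma_0$ at $\lambda_{r+1},\dots,\lambda_{2r}$. For $m\ge2$, let $\Gamma_m=A\Gamma_{m-2}$. Let $J_m$ be the first of these two sets of parameters for odd $m$, and the second for even $m$. Thus $\Gamma_m=\Gamma_{m-1}$ on $J_m$.
3. For $m<2k$ and all $\lambda\in\mathbb F$, set $F_m(\lambda)=\text{Read}(\Gamma_m(\lambda))$.
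4. For $m=2k,\dots,2q^\ell$, do the following. Obtain $\hat G(\Gamma_m(\lambda),z)$ for all $\lambda,z$, using $F_{m-2j}(\lambda)$ as the value of $F(A^{-j}\Gamma_m(\lambda))$. Let $F_m$ be a univariate polynomial $\varphi$ of degree at most $\Delta$ that agrees with $F_{m-1}$ on $J_m$ and satisfies
$$q^{-2}\sum_{\lambda,z}\hat G(\Gamma_m(\lambda),z)\,\psi(z\varphi(\lambda))\ge2\tau.\tag{2}$$
5. Return $\hat F\in\mathcal F$ with $\hat F\circ\Gamma_m=F_m$ for all $m$.

If a step is impossible or the pool runs out, Decode returns an arbitrary polynomial.

## 5. Analysis

The main step toward Theorem 1(ii) is the following result. The constants $L_0,a_0$ come from Lemma 3.

**Theorem 2.** *Let $\kappa<D$ and $\nu\in[2-\alpha,\nu_{\max})$. In the model $(\mu_0,\mathcal H_-)$, for all $L,a$, there is an active algorithm with expected excess risk at most $\varepsilon$ on $\mathcal P(L,a)$ that uses $\varepsilon^{-\phi_-(\nu)-o(1)}$ labels and a pool of size $\varepsilon^{-\nu-o(1)}$. On the other hand, $N_{\rm pas}(\varepsilon;L_0,a_0)\ge\varepsilon^{-\nu+o(1)}$.*

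We use the standard testing bounds of Le Cam, Fano and Assouad [19], together with two elementary facts. First, for every measurable set $E$,
$$\int_E|\eta|\,d\mu\ge c\,\mu(E)^{1+1/\kappa}=c\,\mu(E)^{1/\alpha}.\tag{3}$$
This follows by choosing $t$ so that the bound in the noise assumption equals $\mu(E)/2$. Second, for two random signs with means $m,m'\in[-\frac12,\frac12]$, the $\chi^2$ bound gives
$$\mathrm{KL}\le\tfrac43(m-m')^2.\tag{4}$$
For a fixed marginal, the chain rule adds these divergences over the requests of an active algorithm.

### 5.1. Proof of Theorem 2

**Lemma 3.** *The marginal $\mu_0$ satisfies the strong density assumption. There are $L_0,a_0$ such that, for every $\sigma$, the function $f_\sigma w$ extends to a member of $\Sigma(L_0,\beta)$ and satisfies the noise assumption with constant $a_0$. Also, $\int_Tw\,d\mu_0\gtrsim2^{-i(D+1)}$ for each tile $T$ of block $i$.*

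*Proof.* Only the general construction needs a check of strong density. Let $x$ lie in block $i$, and consider the ball of radius $\rho\le1$ about $x$.

- If $\rho\le10\sqrt d\,b$, the box containing $x$ fills a constant fraction of the ball.
- If $\rho$ lies between $10\sqrt d\,b$ and a fixed multiple of the side of cube $i$, then the cells of that cube within distance $\rho/2$ of $x$ lie in the ball and have total volume $\gtrsim\rho^d$.
- For larger $\rho$, the ball contains a whole cube of side $\gtrsim\rho$, since the sides decay geometrically.

Tiles fill a fixed fraction of each cell, so the support is regular.

In both constructions, $f_\sigma w$ has Hölder constant at most $1$ within a box. Points $x,x'$ in different boxes satisfy $w(x),w(x')\le\|x-x'\|^\beta$. So $L_0=2$ works on the support, and McShane's extension followed by truncation gives a member of $\Sigma(2,\beta)$.

The blocks with $2^{-i}\le s$ have total mass $\lesssim s^\kappa$. In the general construction, no other block meets $\{w\le s\}$. In the uniform construction, a block with $t=2^{-i}>s$ contributes $\lesssim t^\kappa(s/t)^{1/\beta}$, and these terms sum to $O(s^\kappa)$ because $\kappa<1/\beta$. The last claim is immediate from the definition of $w$. □

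The next lemma applies to *every* admissible regression function, not only to $f_\sigma w$.

**Lemma 4.** *Let $P$ have marginal $\mu_0$ and optimal classifier $f_\sigma$, and satisfy the assumptions with constants $L,a$. Let $t=2^{-i}$. Then $|\eta|\le C_1t$ on block $i$. If a set of tiles forms a fraction $p$ of that block, the mean of $|\eta|$ over their boxes $T^+$ is at least $cp^{1/\kappa}t$.*

*Proof.* The function $\eta$ takes both signs in each tile, and tiles have diameter $\lesssim t^{1/\beta}$. This gives the first claim. The second is (3), applied to a set of mass $\asymp pt^\kappa$. □

Now fix $P\in\mathcal P(L,a)$ and a level with true polynomial $F$. Let $G(v,z)$ be the mean of one number recorded by Predict$(v,z)$ when its input is correct. By Lemma 4, $|G|\le1$.

**Lemma 5.** *For all large $i$, the average of $G(v,z)\chi(v,z)$ over $\mathcal Z$ is at least $c_1/k=4\tau$.*

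*Proof.* For $0\le s\le k$, let $H_s$ be the expectation of $\bar\eta(v,z,y)$ when $(v,z)$ is uniform, $y_j=\chi(A^jv,z)$ for $j\le s$, and the remaining $y_j$ are uniform.

The tiles appearing in $H_k$ are positive, so $H_k\ge0$. In $H_0$ the tile is uniform among the indexed tiles, of which only a fraction $2^{-k}$ are positive. Lemma 4 gives $H_0\le-cg+2^{-k}C_1g\le-cg/2$ for large $i$.

Condition on the index $s$ drawn by Predict. The point $v'=A^{-s}v$ is uniform, and
$$\chi(v,z)\,y_s=2\cdot\mathbb 1[y_s=\chi(A^sv',z)]-1.$$
Hence $\chi(v,z)y_sY$ has conditional mean $H_s-H_{s-1}$. Averaging over $s$ shows that $G\chi$ has average $(H_k-H_0)/(kC_1g)\ge c_1/k$. □

This proof uses no lower bound on $\eta$ in the positive tiles. That is why noise placed on those tiles cannot defeat the decoder.

**Lemma 6.** *As $i\to\infty$, Decode returns $F$ with probability $1-o(1)$, uniformly over $\mathcal P(L,a)$. It uses at most $(\gamma^{-2}+Bg^{-2})\gamma^{-o(1)}$ labels and a pool of size $g^{-D-2}\gamma^{-o(1)}$.*

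*Proof.* Suppose first that the pool is infinite. Each key tile and each group then has its own i.i.d. sequence of labels. Let the $j$th repetition of Predict, when it draws index $s$, use label number $(s-1)n_2+j$ of its tile. The tile and $s$ determine $(v,z)$, so no label is used twice, and only the first $kn_2$ labels of a tile are needed. Draw all randomness in advance, and let $\hat G^\circ(v,z)$ be the output of Predict$(v,z)$ on the correct input.

Given $\lambda_1,\dots,\lambda_{2r}$, the values of any one $\Gamma_m$ at these parameters are independent and uniform, and they determine $\Gamma_m$. Thus each $\Gamma_m$, taken alone, is a uniform curve independent of $(\lambda_j)$. In particular, its values are uniform and $2r$-wise independent. Define
$$S_m(\varphi)=q^{-2}\sum_{\lambda,z}G(\Gamma_m(\lambda),z)\,\psi(z\varphi(\lambda)).$$
We show that each of the following four events has probability $1-o(1)$. The union bounds use $|\mathcal Z|=2^{O(i)}$.

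*(a) All calls to Read are correct.* Call a group weak if $|\bar\eta|\le q^{-3/\kappa}\gamma$. The tiles of a group share a sign, so Lemma 4 shows that the fraction of weak groups is $O(q^{-3})$. Step 3 involves $2kq$ points, each uniformly distributed, and $q$ groups per point. It therefore meets a weak group with probability $O(k/q)=o(1)$. By Hoeffding's inequality, a vote in any other group errs with probability at most $e^{-i/2}$. There are at most $2kq^2=2^{O(\sqrt i)}$ votes.

*(b) $|\hat G^\circ-G|\le\tau$ on $\mathcal Z$.* For each pair $(v,z)$, Hoeffding's inequality bounds the failure probability by $2\exp(-n_2C_1^2g^2\tau^2/2)\le2e^{-ci^2}$.

*(c) $S_m(F\circ\Gamma_m)\ge3\tau$ for every $m$ in Step 4.* This score is an average over $\lambda$ of $q$ variables in $[-1,1]$. They are $2r$-wise independent and have mean at least $4\tau$ by Lemma 5. As in [2], the $2r$th central moment of the average is the same as under full independence. Integrating Hoeffding's tail bound shows that this moment is at most $2\,r!\,(2/q)^r$. So for each $m$, the failure probability is at most
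$$2\Big(\frac{2r}{q\tau^2}\Big)^r\le2(C/i^2)^r\le2^{-i^2}.$$

*(d) For every $m$ in Step 4, no polynomial $\varphi\ne F\circ\Gamma_m$ of degree at most $\Delta$ both has $S_m(\varphi)\ge\tau$ and agrees with $F\circ\Gamma_m$ on $J_m$.* Consider the functions $(\lambda,z)\mapsto\psi(z\varphi(\lambda))$ under the uniform measure on $\mathbb F^2$. They have norm one. The inner product of two of them is the fraction of $\lambda$ at which the polynomials agree, which is at most $\Delta/q\le\tau^2/2$ for large $i$. If $M$ polynomials have score at least $\tau$, then Cauchy–Schwarz and $|G|\le1$ give
$$M^2\tau^2\le M+M^2\tau^2/2,$$
so $M\le2/\tau^2$.

This list depends only on $\Gamma_m$, which is independent of $J_m$. The polynomial $F\circ\Gamma_m$ has degree at most $\Delta$. So each other member of the list agrees with it on all of $J_m$ with probability at most $(\Delta/q)^r\le2^{-i^2}$.

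On these four events, we claim that $F_m=F\circ\Gamma_m$ for all $m$. For $m<2k$ this is (a). Suppose it holds before round $m$. Since $A^{-j}\Gamma_m=\Gamma_{m-2j}$, every call to Predict through round $m$ has correct input. By (b), the left side of (2) is within $\tau$ of $S_m(\varphi)$. By (c), the polynomial $F\circ\Gamma_m$ passes both tests of Step 4, and by (d) no other polynomial does. This proves the claim.

With probability $1-o(1)$, the curve $\Gamma_0$ is not identically zero. The curves $\Gamma_{2j}=A^j\Gamma_0$ then cover all nonzero vectors. By the Schwartz–Zippel lemma, distinct members of $\mathcal F$ agree on at most a fraction $\ell h/q\le\frac12$ of $\mathbb F^\ell$. Hence $\hat F=F$.

The number of requests is at most $2kq^2n_1+|\mathcal Z|n_2$. By the Chernoff bound, a pool of size
$$C\big(kn_2g^{-D}+n_1|\mathcal Z|\gamma^{-\kappa}\big)$$
supplies enough points in every key tile and every group with probability $1-o(1)$. By (1) and the definition of $B$, both quantities have the stated orders. □

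*Proof of Theorem 2.* At each level with $\gamma\ge\varepsilon^{1-\alpha}$, run Decode $\lceil C\log(1/\varepsilon)\rceil$ times on disjoint parts of the pool, and take the most frequent answer. There may be a bounded number of initial levels at which Lemma 6 does not give success probability $2/3$. At those levels every tile has $|\bar\eta|\ge c$ by Lemma 4, so we find its sign by a majority vote of $O(\log(1/\varepsilon))$ labels. Give all remaining tiles the sign $-1$.

With probability at least $1-\varepsilon$, all treated levels are recovered exactly. By Lemma 4, an untreated level contributes excess risk
$$\lesssim\gamma^{1+\kappa}+|\mathcal Z|g^{D+1}=\gamma^{1+\kappa}+\gamma^{2+\kappa-\theta-o(1)}\lesssim\gamma^{1+\kappa},$$
since $\theta<1$. These terms sum to $O(\varepsilon)$, because $1+\kappa=1/(1-\alpha)$.

When $\gamma\asymp\varepsilon^{1-\alpha}$, we have
$$\gamma^{-2}\asymp\varepsilon^{-(2-2\alpha)},\qquad g^{-D-2}\asymp\varepsilon^{-\nu},\qquad Bg^{-2}\asymp\varepsilon^{\,2-\alpha-\frac{D+4}{D+2}\nu}.$$
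Summing the costs in Lemma 6 and rescaling $\varepsilon$ by a constant proves the first claim.

For the second claim, use the regression functions $f_\sigma w$, and vary the polynomial at a single level. Distinct polynomials differ on at least half of $\mathbb F^\ell$, so their functions $\chi$ differ on at least a quarter of $\mathcal Z$. The excess risks of any classifier under the two corresponding distributions therefore sum to at least $c\gamma^{1+\kappa}$.

The two sign assignments differ on at most $2|\mathcal Z|$ key tiles. By (4), the divergence per random sample is
$$\lesssim\gamma^{\kappa+2}+|\mathcal Z|g^{D+2}=\gamma^{\kappa+2-o(1)}.$$
Since $\log|\mathcal F|\ge B\log q$, Fano's inequality shows that expected excess risk $c'\gamma^{1+\kappa}$ requires at least $B\gamma^{-\kappa-2+o(1)}=g^{-D-2}\gamma^{o(1)}$ samples. Take the last level with $c'\gamma^{1+\kappa}\ge\varepsilon$. □

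### 5.2. Bounds Valid for Every Model

Fix an arbitrary model. The next two lemmas are standard (see [18] and [7], respectively).

**Lemma 7.** *Let $\varepsilon<1$. Empirical risk minimization over $M$ classifiers, using $m\ge\varepsilon^{\alpha-2}\log(2M)$ random labeled points, has expected excess risk at most $3\min_f\mathcal E(f)+C\varepsilon$.*

*Proof.* By (3), $\mu(f\ne f^\star)\lesssim\mathcal E(f)^\alpha$. Put $v=(\log(2M)+s)/m$. By Bernstein's inequality, with probability at least $1-e^{-s}$, every empirical excess risk is within
$$C\big(\sqrt{\mathcal E(f)^\alpha v}+v\big)\le\tfrac12\mathcal E(f)+C'\big(v^{1/(2-\alpha)}+v\big)$$
of its mean. Compare the empirical minimizer with the best classifier, and integrate over $s$. □

**Lemma 8.** *Let $U\subseteq S$ be a known set on which $|\eta|\le s$. Let $0<t\le\min\{s,1\}$ and $0<\delta<1$, and put $W=t^{-D-2}\log\frac2{t\delta}$. From a pool of $CW$ points and at most $Cs^\kappa W$ labels, one can construct a $[-1,1]$-valued function $\tilde\eta$ such that $|\tilde\eta-\eta|\le t$ on $U$ with probability at least $1-\delta$.*

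*Proof.* Let $\rho=\min\{r_0,(t/3L)^{1/\beta}\}$, and take a maximal $\rho$-separated subset of $U$. The open balls of radius $\rho/2$ about its points are disjoint, have mass $\gtrsim t^D$, and lie in $\{|\eta|\le2s\}$. So there are at most $C\min\{1,s^\kappa\}t^{-D}$ such points.

At each one, average the labels of the first $\lceil Ct^{-2}\log\frac2{t\delta}\rceil$ pool points within distance $\rho$. By the Chernoff and Hoeffding bounds, with probability at least $1-\delta$ these points exist and every average is within $t/3$ of its mean. Let $\tilde\eta(x)$ be the average at the nearest net point. Smoothness adds an error of at most $2t/3$. □

With $U=S$ and $s=1$, a passive learner can run this procedure by labeling the whole pool. Taking $t=\varepsilon^{1-\alpha}$ and $\delta=\varepsilon$, and returning $\operatorname{sign}\tilde\eta$, shows that $\nu_{\rm pas}\le\nu_{\max}$.

**Lemma 9.** *Every nontrivial model has $\nu_{\rm act}\ge2-2\alpha$ and $\nu_{\rm pas}\ge2-\alpha$.*

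*Proof.* Fix $L,a$ for which there are infinitely many optimal classifiers. Strong density makes $S$ bounded, so $\Sigma(L,\beta)$ is totally bounded in the supremum norm on $S$. For two regression functions from $\mathcal P(L,a)$, the set $E=\{\eta_1\eta_2<0\}$ has mass $\lesssim\sup_S|\eta_1-\eta_2|^\kappa$. Hence there are pairs for which $\mu(E)$ is positive and arbitrarily small.

For such a pair, put $\gamma=\mu(E)^{1/\kappa}$. Let $\omega=\frac12\min\{|\eta_1|,|\eta_2|\}$ outside $E$, and let $\omega$ be the smaller of this quantity and $\gamma$ on $E$. Set $\eta_j'=\omega\operatorname{sign}\eta_j$.

These functions belong to $\Sigma(L,\beta)$. Indeed, the Hölder bound is clear for points $x,x'$ at which $\eta_1$ has the same sign and $\eta_2$ has the same sign, counting zero as a separate sign. Otherwise some $\eta_l$ changes sign between them, and
$$\omega(x)+\omega(x')\le\tfrac12|\eta_l(x)-\eta_l(x')|.$$
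Also, $\mu(\omega\le t)\le Ct^\kappa+\mu(E)\mathbb 1[t\ge\gamma]\lesssim t^\kappa$. So both $\eta'_j$ define members of $\mathcal P(L,a')$, for an $a'$ that does not depend on the pair.

By (3), the two excess risks of any classifier sum to at least $c\gamma^{1+\kappa}$. By (4), the divergence is $O(\gamma^2)$ per request and $O(\gamma^{2+\kappa})$ per random sample. Le Cam's bound gives $\nu_{\rm act}\ge\frac2{1+\kappa}=2-2\alpha$ and $\nu_{\rm pas}\ge\frac{2+\kappa}{1+\kappa}=2-\alpha$. □

The next lemma gives the sloped part of $\phi_-$. It shows that a passive learner can imitate any active learner by feeding it synthetic labels.

**Lemma 10.** *For all $\varepsilon,g\in(0,\frac12)$, with $n=N_{\rm act}(\varepsilon;L,2a)$,*
$$N_{\rm pas}(C\varepsilon;L,a)\le C\Big[g^{-D-2}+(1+ng^2)\,\varepsilon^{\alpha-2}\Big]\log\frac1{g\varepsilon}.$$

*Proof.* Let $\mathcal A$ be an active algorithm that attains $n$, and let $P\in\mathcal P(L,a)$. By Lemma 8, $Cg^{-D-2}\log\frac1{g\varepsilon}$ random labeled points give a function $\tilde\eta$ with $|\tilde\eta-\eta|\le g$ on $S$, except with probability $\varepsilon$. Condition on such a function.

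Let $Q$ and $\tilde Q$ be the laws of a run of $\mathcal A$ when the marginal is $\mu$ and the regression function is $\eta/2$ or $\tilde\eta/2$, respectively. By (4), $\mathrm{KL}(Q\|\tilde Q)\le ng^2/3$.

Let $V$ be the event that the output has excess risk at most $4\varepsilon$ under $P$. The function $\eta/2$ defines a member of $\mathcal P(L,2a)$ under which every excess risk is halved. Markov's inequality therefore gives $Q(V)\ge\frac12$. By data processing,
$$\mathrm{KL}(Q\|\tilde Q)\ge Q(V)\log\frac1{\tilde Q(V)}-\log2,$$
so $\tilde Q(V)\ge\frac14e^{-ng^2}$.

The learner knows $\mu$ and $\tilde\eta$, so it can sample from $\tilde Q$ without using any data. Among $M=\lceil4e^{ng^2}\log(1/\varepsilon)\rceil$ independent runs, some output has excess risk at most $4\varepsilon$, except with probability $\varepsilon$. Apply Lemma 7 to these $M$ outputs, using fresh data. □

The conversion in the opposite direction uses synthetic labels only where the optimal classification is already known.

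**Lemma 11.** *For $\varepsilon\in(0,\frac12)$, with $N=N_{\rm pas}(\varepsilon;4L,2a)$,*
$$N_{\rm act}(C\varepsilon;L,a)\le CN^{1-\kappa/(D+2)}\log(N/\varepsilon),$$
*and a pool of size $CN\log(N/\varepsilon)$ suffices.*

*Proof.* Let $g=N^{-1/(D+2)}$ and $I=\lceil\log_2(8/g)\rceil$. Start from $U_1=S$. For $j=1,\dots,I$, apply Lemma 8 to $U_j$ with fresh pool points and with $t=2^{-j}$, $s=20t$, $\delta=\varepsilon/I$. Call the result $\tilde\eta_j$, and let
$$U_{j+1}=\{x\in U_j:|\tilde\eta_j(x)|\le9\cdot2^{-j}\}.$$
With probability at least $1-\varepsilon$, all stages succeed. They use $O(g^\kappa N\log(N/\varepsilon))$ labels in total.

Choose $\hat\eta\in\Sigma(L,\beta)$ that is within $2^{-j}$ of $\tilde\eta_j$ on $U_j$ for every $j\le I$. Such a function exists, since $\eta$ is one. A point removed at stage $j$ has $|\eta|>8\cdot2^{-j}$, so
$$|\hat\eta-\eta|\le\tfrac14\max\{|\eta|,g\}\quad\text{on }S.$$

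Let $\pi$ be the function $2-|\hat\eta|/g$ truncated to $[0,1]$, and let $\eta'=\hat\eta+\pi(\eta-\hat\eta)$ on $S$. Where $\pi<1$, we have $|\eta|>3g/4$. Hence $\eta'/\eta\in[\frac23,\frac43]$ wherever $\eta\neq0$. Where $\pi>0$, we have $|\eta|\le3g$ and $|\eta-\hat\eta|\le g$. Since $\pi$ has Hölder constant $L/g$, the product $\pi(\eta-\hat\eta)$ has Hölder constant at most $3L$ on $S$. After extension to $\mathbb R^d$, the function $\eta'$ therefore defines a member of $\mathcal P(4L,2a)$ with the same optimal classifier as $P$.

For each of $N$ fresh pool points $X$, request the label with probability $\pi(X)$. Otherwise generate a label with mean $\hat\eta(X)$. This produces an i.i.d. sample with regression function $\eta'$. On it, the passive algorithm has expected excess risk at most $\frac32\varepsilon$ under $P$.

The number of requests in this phase is binomial, with mean $\lesssim g^\kappa N$. Stop if the stated budget would be exceeded. By the Chernoff bound, this adds $O(\varepsilon)$ to the risk. □

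### 5.3. A Class with the Smallest Saving

Here we hide the positive tiles using a random code, which gives an active learner no structure to follow.

**Lemma 12.** *For each $\nu\in[2-\alpha,\nu_{\max})$, there is a nontrivial model $(\mu_0,\mathcal H_+)$ with $\nu_{\rm pas}\le\nu$ and $\nu_{\rm act}\ge\phi_+(\nu)$.*

*Proof.* For block $i$, now put
$$g=2^{-i},\quad\varepsilon_i=g^{(D+2)/\nu},\quad B=\lceil\varepsilon_ig^{-D-1}\rceil,\quad R=\lfloor K_i/B\rfloor,\quad K=BR.$$
The range of $\nu$ gives $1+\kappa<(D+2)/\nu<D+1$. So $B$ and $R$ grow as positive powers of $1/g$, and $K\asymp K_i$. Arrange $K$ tiles in $B$ rows of length $R$. A *word* is a set containing one tile from each row.

Let $s=\lfloor B/(2\log K)\rfloor$, so that $s\to\infty$ and $K^s\le e^{B/2}$. For large $i$, there is a set of $M=\lceil e^B\rceil$ words with these properties:

1. Any two words differ in at least $B/2$ rows.
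2. Every set of $s$ tiles is contained in at most $2MR^{-s}$ words.
3. Every set of at most $K/20$ tiles contains fewer than $K$ words.

Indeed, for independent uniform words, the three failure probabilities are at most
$$M^22^BR^{-B/2},\qquad K^s\exp(-e^{B/2}/3),\qquad 2^K(M20^{-B})^K,$$
and all tend to zero. The second bound is Chernoff's. The third uses the arithmetic–geometric mean inequality to bound by $20^{-B}$ the chance that a word lies in a given set.

A member of $\mathcal H_+$ chooses one such word in each large block. It gives the tiles of these words the sign $+1$, and all other tiles the sign $-1$.

*Passive upper bound.* By Lemma 4, there is a constant $\vartheta>0$ such that at most $K/40$ tiles of block $i$ have $|\bar\eta|\le\vartheta g$. Take $\varepsilon^{-\nu}\log^3(1/\varepsilon)$ samples, for small $\varepsilon$. In each block with $\varepsilon_i\ge\varepsilon$, every box $T^+$ receives $\gtrsim g^{-2}\log^3(1/\varepsilon)$ of them in expectation. So with probability at least $1-\varepsilon$, all the means $\bar\eta(T)$ in these blocks are estimated within $\vartheta g/2$.

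The tiles with estimate at least $-\vartheta g/2$ include the true word, and there are at most $B+K/40\le K/20$ of them. By property 3, fewer than $K$ words remain possible in each such block. Combine these words in all ways, with sign $-1$ elsewhere. This gives $\exp(O(\log^2(1/\varepsilon)))$ classifiers. By Lemma 4, one of them has excess risk $\lesssim\sum_{\varepsilon_i<\varepsilon}\varepsilon_i\lesssim\varepsilon$. Lemma 7 and $\nu\ge2-\alpha$ now give $\nu_{\rm pas}\le\nu$.

*Active lower bound.* Use the regression functions $f_\sigma w$. Choose the word in block $i$ uniformly, and fix all other blocks. By property 1 and Lemma 3, a classifier has excess risk below $c\varepsilon_i$ for at most one word.

A label at a point $x$ of tile $T$ can be generated from a coin of mean $\sigma(T)g$, by multiplying it with an independent sign of mean $\pm w(x)/g$. So we may give the algorithm one such coin per request. Put $\delta=s/(30B)\asymp1/i$ and $n_0=\lfloor\delta^2g^{-2}\rfloor$. Suppose the algorithm makes at most $\delta Kn_0$ requests.

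We simulate it using *probes*, each of which reveals the sign of one tile. By (4) and Pinsker's inequality, the two possible laws of the first $n_0$ coins of a tile are within $2\delta$ in total variation. They can therefore be written as $(1-2\delta)Q_0+2\delta Q_\pm$.

Probe each tile independently with probability $2\delta$. Draw its first $n_0$ coins from the appropriate $Q_\pm$ if it was probed, and from $Q_0$ otherwise. Also probe any tile from which more than $n_0$ coins are requested. This simulation is exact. With probability $1-o(1)$, at most $3\delta K$ tiles are probed initially, and then there are at most $m=\lfloor4\delta K\rfloor$ probes in total.

Condition on all randomness other than the word, within this event. The simulation becomes a decision tree of depth at most $m$, with no repeated probes. A path in the tree is determined by the positions of its positive answers. By property 2, the probability of finding $s$ positive tiles is at most
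$$2\binom msR^{-s}\le2\Big(\frac{em}{sR}\Big)^s\le2^{1-s}.$$
There are at most $K^s\le e^{B/2}$ leaves with fewer than $s$ positive answers, and each succeeds for at most one word. The probability of excess risk below $c\varepsilon_i$ is thus at most $o(1)+2^{1-s}+e^{-B/2}=o(1)$. Hence, for large $i$,
$$N_{\rm act}(c\varepsilon_i/2;L_0,a_0)\ge\delta Kn_0\gtrsim i^{-3}g^{\kappa-D-2}=\varepsilon_i^{-\phi_+(\nu)+o(1)}.\qquad\square$$

### 5.4. Proof of Theorem 1

For part (i), the range of $\nu_{\rm pas}$ follows from Lemmas 8 and 9. Lemma 11 gives $\nu_{\rm act}\le\phi_+(\nu_{\rm pas})$. Lemma 10, with $g=\varepsilon^{(\nu_{\rm act}+2-\alpha)/(D+4)}$, gives
$$\nu_{\rm pas}\le\max\Big\{2-\alpha,\ \frac{D+2}{D+4}(\nu_{\rm act}+2-\alpha)\Big\}.$$
By Lemma 9, $\nu_{\rm act}\ge2-2\alpha$. Also, $\kappa\le D$ is equivalent to $\frac{D+2}{D+4}(4-3\alpha)\ge2-\alpha$. So the maximum equals its second term. Rearranging, and using $\nu_{\rm act}\ge2-2\alpha$ once more, gives $\nu_{\rm act}\ge\phi_-(\nu_{\rm pas})$.

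For part (ii), first let $\nu<\nu_{\max}$. Both constructed models are nontrivial by Lemma 3. A passive learner can run the algorithm of Theorem 2 by labeling its whole pool. Thus $\mathcal H_-$ has $\nu_{\rm pas}=\nu$ and $\nu_{\rm act}\le\phi_-(\nu)$, and part (i) gives equality. For $\mathcal H_+$, Lemma 12 and part (i) give
$$\phi_+(\nu)\le\nu_{\rm act}\le\phi_+(\nu_{\rm pas})\le\phi_+(\nu).$$
So equality holds throughout, and Lemma 11 gives the pool size.

Finally, let $\nu=\nu_{\max}$, and let both classes consist of all the classifiers $f_\sigma$. With regression functions $f_\sigma w$ and $t=2^{-i}$, changing the sign of one tile of block $i$ has divergence $O(t^{D+2})$ per sample. By Assouad's lemma, expected excess risk $ct^{1+\kappa}$ requires $\gtrsim t^{-D-2}$ samples. Hence $\nu_{\rm pas}=\nu_{\max}$. The two bounds of part (i) coincide at this value, and Lemma 11 again gives the pool size. □
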